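# On the Gap Between Identifiability and a Benign Landscape for Gaussian Quadratic Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a fixed vector $z\in\mathbb C^n$ from $m$ noiseless quadratic measurements $z^*A_iz$, where the $A_i$ are independent complex Hermitian Gaussian matrices. The problem is identifiable once $m\ge 4n-4$. Its $\ell_2$-loss is known to have no spurious local minima, with high probability, once $m>Cn$ for an unspecified constant $C$. We show that the best such constant lies in $(7,17]$. When $n$ is large and $m/n$ is close to $7$, the measurement map is stably injective, yet the loss has at least $e^{n/100}$ spurious local minima. When $n$ is large and $m\ge17n$, it has none. Both statements fail with exponentially small probability.

## I. Introduction

Given Hermitian matrices $A_1,\dots,A_m$ and the measurements $c_i=z^*A_iz$ of an unknown vector $z\in\mathbb C^n$, the quadratic feasibility problem is

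$$\text{find } x\quad\text{such that}\quad x^*A_ix=c_i,\qquad i=1,\dots,m. \tag{P1}$$

Phase retrieval and power system state estimation both take this form. A common approach is to apply a gradient method to

$$\min_{x\in\mathbb C^n} f(x),\qquad f(x)=\frac1m\sum_{i=1}^m\,(x^*A_ix-c_i)^2. \tag{P2}$$

Thaker, Dasarathy and Nedić [1] give two guarantees for Gaussian $A_i$. The measurement map is stably injective, and the landscape of (P2) is *benign*: all local minima are global and all saddles are strict. Both guarantees assume $m>Cn$ with $C$ unspecified, and the second is presented as holding under the conditions needed for the first. Injectivity requires only $4n-4$ measurements [2]. This raises the question of whether the landscape guarantee can be brought down to the same number.

We show that it cannot. Near $m=7n$ the problem is identifiable with dimension-free stability constants, but (P2) has exponentially many spurious local minima. We also show that $17n$ measurements suffice, so the lower bound is within a factor $17/7$ of the truth.

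For the lower bound, we first restrict $f$ to the hyperplane $z^\perp$. A second moment computation produces many well-conditioned local minima there. The matrix entries that couple $z^\perp$ to $z$ are independent of this restricted problem, and we use them to show that most of these minima are also stable in the direction of the signal.

Section II states the results and Section III reviews earlier work. Section IV gives uniform estimates for the quadratic mapping, and Section V proves the two theorems. The supporting lemmas are proved in the appendices.

## II. Main Results

### A. Notation

A Hermitian matrix is *Gaussian* if its density is proportional to $e^{-\|A\|_F^2/2}$. This is the ensemble used in the proofs of [1]. Throughout, $\mathcal A=(A_1,\dots,A_m)$ consists of independent Gaussian matrices, and $z$ is a deterministic unit vector. Put

$$\mathcal M_{\mathcal A}(x)=(x^*A_ix)_{i\le m},\qquad c=\mathcal M_{\mathcal A}(z),\qquad \hat c=c/\|c\|,\qquad A(u)=\sum_iu_iA_i\quad(u\in\mathbb R^m),$$

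$$\|\mathcal A\|_{\rm op}=\sup_{\|x\|=1}\|\mathcal M_{\mathcal A}(x)\|=\sup_{\|u\|=1}\|A(u)\|_{\rm op}.$$

We write $x\sim y$ if $x$ and $y$ differ by a phase. Following [1], $\mathcal M_{\mathcal A}$ is *$(\alpha,\beta)$-stable* if, for all $x,y$,

$$\alpha\|xx^*-yy^*\|_F\le\|\mathcal M_{\mathcal A}(x)-\mathcal M_{\mathcal A}(y)\|\le\beta\|xx^*-yy^*\|_F.$$

Derivatives are taken in $\mathbb C^n\cong\mathbb R^{2n}$. A local minimum of $f$ is *spurious* if it is not global. The letter $c_0$ denotes a positive absolute constant.

### B. Main Results

**Theorem 1 (sketch).** *If $n$ is large and $m/n$ is close enough to $7$, then with high probability $\mathcal M_{\mathcal A}$ is stable with $\beta/\alpha=O(1)$, and $f$ has at least $e^{n/100}$ inequivalent spurious local minima.*

These minima are nearly orthogonal to $z$, and their loss is about $f(0)/2$.

**Theorem 2 (sketch).** *If $n$ is large and $m\ge17n$, then with high probability every critical point $x\not\sim z$ of $f$ has a direction of strictly negative curvature.*

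The formal statements are in Section V. Both concern the loss (P2) and a signal chosen independently of $\mathcal A$. We do not determine the exact threshold, and we make no claim about other ratios $m/n$ or about random initialization.

## III. Related Work

Wang and Xu [2] proved that $4n-4$ generic Hermitian measurements are injective. Huang, Gupta and Dokmanić [3] solved the Gaussian problem with $O(n)$ measurements from a spectral initialization. The landscape guarantees in [1], [4], [5] rest on restricted isometry.

For real rank-one problems, Zhang, Sojoudi and Lavaei [6] showed that the sharp isometry condition is $\delta<1/2$, that is, a squared condition number below $3$. The matching counterexamples [6], [7] are specially designed operators and do not address Gaussian measurements. The condition is also too strong to yield Theorem 2. On the $(2n-1)$-dimensional space $\{zh^*+hz^*\}$ alone, the Gaussian condition number is asymptotically $(\sqrt m+\sqrt{2n})/(\sqrt m-\sqrt{2n})$, which is below $\sqrt3$ only if $m>27.8n$.

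The closest precedent for Theorem 1 is the work of Kamali and Urbani [8]. They studied a real version of (P2) by non-rigorous dynamical mean field theory and found that gradient descent is trapped at small sample ratios. The picture of uninformative minima that become unstable toward the signal was developed in [9]. Kac–Rice computations for empirical risks [10]–[12] give the expected number of critical points, or bounds on it, in single-index models. A large expectation does not imply that any minimum exists. We know of no earlier proof that (P2) has spurious minima with high probability above the injectivity threshold.

We borrow three techniques. The second moment method for critical points is due to Subag [13], building on [14]. Amplifying a weak second moment bound by concentration goes back to Frieze [15]. Lemma 1 is a quadratic variant of the projection bound of Montanari and Zhou [16], and follows from Gordon's inequality [17].

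## IV. Properties of the Quadratic Mapping

Our first lemma bounds how far an adversarial unit vector can move its measurements away from a standard Gaussian vector. Equip $\mathbb R^l\times\mathbb R^k$ with the norm $(\|a\|^2+\frac12\|b\|^2)^{1/2}$, and write $\operatorname{dist}_\diamond$ for the corresponding distance.

**Lemma 1.** *Let $\mathcal B$ consist of $k$ independent Gaussian Hermitian $\nu\times\nu$ matrices. Let $L$ be an independent $l\times2\nu$ standard Gaussian matrix, acting on $\mathbb C^\nu\cong\mathbb R^{2\nu}$. Let $S\subset\mathbb R^{l+k}$ be nonempty and compact, and let $G\sim\mathcal N(0,I_{l+k})$. For $t>0$, with probability at least $1-e^{-t^2/2}$,*

$$\sup_{\|h\|=1}\operatorname{dist}_\diamond\big((Lh,\mathcal M_{\mathcal B}(h)),S\big)\le\mathbb E\operatorname{dist}_\diamond(G,S)+\sqrt{2\nu}+t .$$

We need three properties of the mapping.

**Lemma 2.** *For large $n$, each of the following holds with probability at least $1-e^{-c_0m}$.*

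1. *If $m\ge4n$, then $\|\mathcal A\|_{\rm op}\le3\sqrt m$.*
2. *If $m\ge5n$, then $\mathcal M_{\mathcal A}$ is $(c_0\sqrt m,5\sqrt m)$-stable.*
3. *If $m\ge17n$, then for every unit vector $y\perp z$ there is an orthonormal triple $(\hat c,g_1,g_2)$ such that*
$$\|b-g_1\|^2+\|q-g_2\|^2\le0.24,\qquad\text{where}\quad b=\frac{(\sqrt2\,\mathrm{Re}\,z^*A_iy)_{i\le m}}{\|c\|},\quad q=\frac{\mathcal M_{\mathcal A}(y)}{\|c\|}.$$

Both lemmas are proved in Appendix A.

## V. The Optimization Landscape

### A. Spurious minima near $m=7n$

In this subsection $n\to\infty$ and $m/n\to7$. We work with a notion of approximate minimum that survives perturbation of $\mathcal A$.

**Definition 1.** A point $x$ with $\frac12\le\|x\|\le2$ is an *$(\varepsilon,g)$-well* if $\|\nabla f(x)\|\le\varepsilon$ and $\nabla^2f(x)[h,h]\ge g\|h\|^2$ whenever $\mathrm{Im}\,x^*h=0$.

If $\|\mathcal A\|_{\rm op}=O(\sqrt m)$, the third derivative of $f$ is bounded on bounded sets, uniformly in $n$. Near a well, $f$ is then $g/2$-strongly convex on the slice

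$$\{x+h:\ \mathrm{Im}\,x^*h=0,\ \|h\|\le r\}, \tag{1}$$

for some $r>0$ independent of $n$. If $\varepsilon$ is small, the minimizer on this slice lies within $4\varepsilon/g$ of $x$. Phase rotations of the slice cover a neighborhood of this minimizer, so it is a local minimum of $f$.

Fix the constants

$$\kappa=\frac72,\qquad\gamma=\frac{11}{19},\qquad\theta=\frac{6137}{3630}=1.690633\ldots$$

They satisfy $\theta\gamma^2/2=17/60$, and hence

$$\frac{\kappa}{1+\gamma}-\frac{\theta\gamma}2=\frac1\gamma,\qquad \frac{\theta\gamma^2}2+\frac{\kappa\gamma^2}{(1+\gamma)^2}<1,\qquad\frac{\kappa\theta\gamma^2}2=\frac{119}{120}<1. \tag{2}$$

The second relation will give stability within $z^\perp$, and the third will give stability toward $z$.

By unitary invariance, take $z=e_n$ and write

$$A_i=\begin{pmatrix}B_i&a_i\\a_i^*&c_i\end{pmatrix}.$$

The three families $\mathcal B=(B_i)$, $(a_i)$ and $c$ are independent. Condition on a vector $c$ with $|\,\|c\|^2/m-1|\le n^{-1/4}$, an event of probability $1-o(1)$. Put $N=2n-4$, so that $m/N\to\kappa$, and define

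$$\Omega=\Big\{p=p_1\hat c+p_2w:\ w\perp\hat c,\ \|w\|=1,\ \ p_1,p_2\in\big(\sqrt{N\theta/2},\ \sqrt{N\theta/2}+1\big)\Big\}.$$

For $p\in\Omega$ set

$$u=\frac{p_1w-p_2\hat c}{\|p\|},\qquad\rho^2=\frac{\|c\|p_1}{\|p\|^2},\qquad R=\frac{\|c\|p_2}{\|p\|},\qquad\theta_p=\frac{R^2}{N\rho^4}.$$

Then $\rho^2p-c=Ru$, $u\cdot p=0$ and $u\cdot c=-R$. Uniformly on $\Omega$,

$$\theta_p\to\theta,\qquad\rho^2\to\sqrt{\kappa/(2\theta)}=1.01\ldots,\qquad R^2/m\to1/2 .$$

For a unit vector $y\in\mathbb C^{n-1}$, let $\Pi$ be the projection onto $T=y^\perp\subset\mathbb C^{n-1}$, a real space of dimension $N$. Consider the Gaussian field

$$\sigma(y,p)=\big(\mathcal M_{\mathcal B}(y)-p,\ \sqrt2\,\Pi B(u)y\big)\in\mathbb R^m\times T,\qquad([y],p)\in\mathbb{CP}^{n-2}\times\Omega .$$

Its covariance at each point is the identity. At a zero of $\sigma$ we have $y^*B(u)y=u\cdot p=0$, so $B(u)y=0$. The point $(\rho y,0)$ then has residual $Ru$ and is a critical point of $f|_{z^\perp}$.

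Let $\Pi_0$ project $\mathbb R^m$ onto $\{p,u\}^\perp$. On $T$, define the real-linear maps

$$\tilde Jh=(\sqrt2\,\mathrm{Re}\,h^*B_iy)_{i\le m},\qquad J=\Pi_0\tilde J,\qquad W=\Pi B(u)\Pi,\qquad K=\frac{\sqrt{N\theta_p}\,W+J^\top J}{N}.$$

**Lemma 3.** *Let $\Lambda=-\log\gamma-1-\theta\gamma^2/4+\kappa\log(1+\gamma)$. There are an absolute constant $g_0>0$ and a sequence $\varepsilon_n\to0$ with the following property. Conditionally on $\sigma(y,p)=0$, with probability $1-o(1)$ uniformly in $(y,p)$, we have $K\succeq g_0I$, $\|\mathcal B\|_{\rm op}\le5\sqrt m$, and*

$$\Big|\frac{\operatorname{tr}K^{-1}}N-\gamma\Big|+\Big|\frac{\operatorname{tr}(JK^{-1}J^\top)}{N^2}-\frac{\kappa\gamma}{1+\gamma}\Big|+\Big|\frac{\log\det K}N-\Lambda\Big|\le\varepsilon_n .$$

Call a zero of $\sigma$ *good* if it satisfies these three conclusions, and let $Z$ be the number of good zeros. Goodness does not depend on $(a_i)$.

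**Lemma 4.** *There are absolute constants $g>0$ and $Q_0<1$ such that, for large $n$:*

1. *Distinct good zeros satisfy $|y^*y'|^2\le Q_0$.*
2. *Given $(\mathcal B,c)$ and a good zero, the point $(\rho y,0)$ is an $(n^{-1/4},g)$-well of $f$ with probability $1-o(1)$, uniformly over these data.*

**Lemma 5.** *Conditionally on $c$, we have $\mathbb EZ\ge e^{0.011n}$ for large $n$, and $\mathbb EZ^2\le e^{o(n)}(\mathbb EZ)^2$.*

Lemmas 3 and 4 are proved in Appendix B, and Lemma 5 in Appendices C and D. We can now prove the lower bound.

**Theorem 1.** *There are absolute constants $\eta,c_0,n_0>0$ such that the following holds for $n\ge n_0$, $|m-7n|\le\eta n$, Gaussian $\mathcal A$ and any fixed unit vector $z$. With probability at least $1-e^{-c_0n}$:*

1. *$\mathcal M_{\mathcal A}$ is $(c_0\sqrt m,5\sqrt m)$-stable.*
2. *$f$ has at least $e^{n/100}$ inequivalent local minima $x$ with $f(x)\ge0.49$ and $|z^*x|\le0.01$. At each of them, the Hessian is at least $c_0I$ on the orthogonal complement of the phase direction $\mathsf ix$.*

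*Proof.* Part 1 is contained in Lemma 2. For part 2 it suffices to treat every sequence with $m/n\to7$, using a constant $c_0$ that does not depend on the sequence. Indeed, if no $\eta$ and $n_0$ worked, the counterexamples would form such a sequence.

By Lemma 5 and the Paley–Zygmund inequality, $Z\ge\frac12e^{0.011n}$ with probability $e^{-o(n)}$. Given this event, Lemma 4 and Markov's inequality show that at least half of the good zeros give wells, with probability $1-o(1)$.

Let $\mathcal W$ be the set of $\mathcal A$ that satisfy $\|\mathcal A\|_{\rm op}\le3\sqrt m$ and have at least $e^{n/100}$ $(n^{-1/4},g)$-wells in $z^\perp$, each with $f\ge0.495$, whose normalized squared overlaps are at most $Q_0$. The norm bound fails with exponentially small probability, so $\mathbb P(\mathcal W)\ge e^{-o(n)}$.

Gaussian concentration [18], in the Frobenius distance, gives

$$\mathbb P(\mathcal W)\;\mathbb P\big(\operatorname{dist}(\mathcal A,\mathcal W)\ge\varepsilon\sqrt m\big)\le e^{-\varepsilon^2m/4}.$$

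Fix a small absolute constant $\varepsilon$. With probability at least $1-e^{-\varepsilon^2m/5}$, there is $\mathcal A'\in\mathcal W$ with $\|\mathcal A-\mathcal A'\|_{\rm op}\le\varepsilon\sqrt m$. The two losses, their gradients and their Hessians then differ by $O(\varepsilon)$ on the ball of radius $3$.

Thus all the chosen wells of $\mathcal A'$ are $(O(\varepsilon),g/2)$-wells of $\mathcal A$. By strong convexity on (1), each lies within $O(\varepsilon/g)$ of a local minimum. For small $\varepsilon$ these minima are inequivalent and satisfy $f\ge0.49$ and $|z^*x|\le0.01$. At each, the Hessian annihilates $\mathsf ix$ and is at least $g/4$ on a hyperplane. By interlacing, all its other eigenvalues are at least $g/4$. ∎

### B. No spurious minima for $m\ge17n$

**Theorem 2.** *There are absolute constants $c_0,n_0>0$ such that the following holds for $n\ge n_0$, $m\ge17n$, Gaussian $\mathcal A$ and any fixed unit vector $z$. With probability at least $1-e^{-c_0m}$, every $x$ with $\nabla f(x)=0$ and $\nabla^2f(x)\succeq0$ satisfies $x\sim z$.*

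*Proof.* Work on the event in part 3 of Lemma 2, and rescale $\mathcal A$ so that $\|c\|=1$. Up to phase, $x=az+sy$ with $a,s\ge0$ and $y\perp z$ a unit vector. Put

$$p=\mathcal M_{\mathcal A}(x)=a^2c+\sqrt2\,as\,b+s^2q,\qquad r=p-c,\qquad v=2ac+\sqrt2\,s\,b .$$

Here $v$ is the derivative of $\mathcal M_{\mathcal A}$ at $x$ in the direction $z$. Stationarity gives $r\cdot p=r\cdot v=0$, so $r\cdot c=-\|r\|^2$. For real $\lambda$ we have $\mathcal M_{\mathcal A}(z-\lambda x)=c-\lambda v+\lambda^2p$. Nonnegative curvature in the direction $z-\lambda x$ therefore means

$$\|v-2\lambda p\|^2\ge2\|r\|^2\qquad\text{for all }\lambda\in\mathbb R. \tag{3}$$

If $s=0$, then $r\cdot p=0$ forces $a\in\{0,1\}$, and (3) excludes $a=0$. It remains to rule out $s>0$.

Let $\ell=\sqrt{s^2+2a^2}$ and $\mu=s^2/\ell^2$. Rotate $(b,q)$ to

$$n_1=(\sqrt2\,ab+sq)/\ell,\qquad n_2=(sb-\sqrt2\,aq)/\ell .$$

Write $n_1=\xi c+n_\perp$ with $n_\perp\perp c$. Applying the same rotation to $(g_1,g_2)$ gives

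$$\xi^2+(\|n_\perp\|-1)^2+(\|n_2\|-1)^2\le0.24. \tag{4}$$

In particular $n_\perp\neq0$. Since $p=(a^2+s\ell\xi)c+s\ell n_\perp$, the relation $r\cdot p=0$ reads

$$s^2\ell^2\|n_\perp\|^2=\|r\|^2(a^2+s\ell\xi).$$

The orthogonal vectors $p$ and $r$ span the same plane as $c$ and $n_1$. As $v\perp r$, the distance from $v$ to $\mathbb Rp$ equals its distance to that plane, which is at most $s\sqrt{2\mu}\,\|n_2\|$. So (3) gives $\|r\|^2\le s^2\mu\|n_2\|^2$, and therefore

$$\|n_\perp\|\le\tau\|n_2\|,\qquad\text{where}\quad\tau^2=\tfrac12\mu(1-\mu)+\xi\mu^{3/2}>0 .$$

If $\tau\le1$, the last two terms of (4) sum to at least $(1-\tau)^2/(1+\tau^2)$. This is at least $0.35-0.65\tau^2$, because $\tau/(1+\tau^2)^2\le3\sqrt3/16<0.325$. If $\tau>1$, the lower bound $0.35-0.65\tau^2$ holds trivially. Minimizing over $\xi$, the left side of (4) is at least

$$0.35-0.325\,\mu(1-\mu)-0.325^2\mu^3\ \ge\ 0.35-\frac{0.325}3\big(1-(1-\mu)^3\big)\ >\ 0.241 .$$

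This contradicts (4). ∎

Together, the two theorems locate the constant left unspecified in [1].

**Corollary 1.** *Let $C^\star$ be the infimum of the constants $C$ for which, with Gaussian measurements and a fixed signal,*
$$\inf_{m>Cn}\mathbb P(f\text{ has no spurious local minimum})\to1\quad\text{as }n\to\infty .$$
*Then $7<C^\star\le17$.*

## Appendix A: High Probability Bounds

### A. Proof of Lemma 1

We use Gordon's inequality [17] in the following form. Let $X_{ij}$ and $Y_{ij}$ be centered Gaussian arrays with $\mathbb EX_{ij}X_{i'j'}\ge\mathbb EY_{ij}Y_{i'j'}$, with equality when $i=i'$. Then, for any constants $\psi_{ij}$,

$$\mathbb E\max_i\min_j(X_{ij}+\psi_{ij})\le\mathbb E\max_i\min_j(Y_{ij}+\psi_{ij}).$$

It extends to the index sets below by finite approximation.

Put $\Theta=\operatorname{dist}_\diamond(\cdot,S)$ and $V(h)=(Lh,\mathcal M_{\mathcal B}(h))$. Since $\Theta$ is 1-Lipschitz,

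$$\Theta(V)=\sup_w\min_u\,[\Theta(w)+u\cdot(V-w)],$$

where $u=(u_1,u_2)$ ranges over $\|u_1\|^2+2\|u_2\|^2=1$. Take $i=(h,w)$ and $j=u$, and compare

$$X=u\cdot V(h)+\zeta,\qquad Y=u\cdot G+G'\cdot h,$$

where $\zeta\in\mathbb R$ and $G'\in\mathbb R^{2\nu}$ are independent standard Gaussians. With $q=h^*h'$, the covariance of $X$ minus that of $Y$ is

$$(1-\mathrm{Re}\,q)(1-u_1\cdot u_1')-(1-|q|^2)\,u_2\cdot u_2' .$$

This vanishes when $h=h'$. It is always nonnegative, by $1-|q|^2\le2(1-\mathrm{Re}\,q)$ and Cauchy–Schwarz. Hence $\mathbb E\sup_h\Theta(V(h))\le\mathbb E\Theta(G)+\sqrt{2\nu}$. The supremum is 1-Lipschitz in $(L,\mathcal B)$, so Gaussian concentration completes the proof. ∎

### B. Proof of Lemma 2

*Part 1.* Apply Lemma 1 with $l=0$, $k=m$, $S=\{0\}$ and $t=\sqrt{m/2}$.

*Part 2.* By part 1, $\|(\operatorname{tr}A_iX)_i\|\le3\sqrt{rm}\,\|X\|_F$ for Hermitian $X$ of rank $r$. This gives the upper bound. The unit-norm Hermitian matrices of rank at most two have an $\varepsilon$-net of size $(O(1)/\varepsilon)^{4n+2}$. At each net point, $\|(\operatorname{tr}A_iX)_i\|\le7\varepsilon\sqrt m$ has probability $(O(\varepsilon))^m$. For a small constant $\varepsilon$, a union bound and the rank-four upper bound give the lower bound $\varepsilon\sqrt m$.

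*Part 3.* Condition on $c$ and apply Lemma 1 on $z^\perp$, with $l=k=m$, $t=\varepsilon\sqrt m$ and

$$S=\{\sqrt m\,(g_1,g_2):(\hat c,g_1,g_2)\text{ orthonormal}\}.$$

Gram–Schmidt gives $\mathbb E\operatorname{dist}_\diamond(G,S)=O(1)$. Also $|\,\|c\|/\sqrt m-1|\le\varepsilon$ outside an event of exponentially small probability. The Euclidean distance is at most $\sqrt2\operatorname{dist}_\diamond$, so

$$\|b-g_1\|^2+\|q-g_2\|^2\le4n/m+O(\varepsilon)+o(1).$$

Since $4/17<0.24$, a small $\varepsilon$ suffices. ∎

## Appendix B: The Hessian

### A. Proof of Lemma 3

The maps $W$ and $J$ are independent of each other and of $\sigma(y,p)$. Here $W$ is Gaussian Hermitian of complex dimension $N/2$, and $J$ is an $(m-2)\times N$ standard Gaussian matrix. Put

$$\lambda(t)=\frac\kappa{1+t}-\frac{\theta t}2-\frac1t .$$

By (2), $\lambda(\gamma)=0$ and $\lambda'>0$ on $(0,\gamma]$.

*Smallest eigenvalue.* For a unit vector $h\in T$, write $\|Jh\|/\sqrt N=\sqrt\kappa+d_1$ and $h^*Wh/\sqrt N=d_2$. Apply Lemma 1 with $k=1$ and $S=\{\|a\|=\sqrt{m-2}\}\times\{0\}$. With probability $1-o(1)$ it gives $d_1^2+d_2^2/2\le1+o(1)$ for all such $h$. Thus $\|K\|_{\rm op}=O(1)$, and for each fixed $t>0$,

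$$h\cdot Kh\ \ge\ \sqrt\theta\,d_2+(\sqrt\kappa+d_1)^2+\frac{d_1^2+d_2^2/2-1}t-o(1)\ \ge\ \lambda(t)-o(1).$$

Choose $t$ slightly larger than $\gamma$ and set $g_0=\lambda(t)/2>0$.

*Traces.* The spectrum of $\sqrt{\theta_p/N}\,W$ converges to the semicircle law of variance $\theta/2$. Its Stieltjes transform $s_0$ satisfies $E=-1/s_0(E)-\theta s_0(E)/2$. By [19, Theorem 1.1], the spectrum of $K$ converges to a law $\pi$ whose transform $s(E)=\int(x-E)^{-1}d\pi(x)$ satisfies

$$s(E)=s_0\Big(E-\frac{\kappa}{1+s(E)}\Big).$$

Hence $E=\lambda(s(E))$. The law $\pi$ is supported in $[g_0,\infty)$, so $s$ increases continuously from $0$ on $(-\infty,0]$. It follows that $s(0)=\gamma$.

For $E\le0$ and $s=s(E)$, we have

$$\int\log(x-E)\,d\pi(x)=-\log s-1-Es-\theta s^2/4+\kappa\log(1+s).$$

Indeed, both sides have derivative $-s$ in $E$, and their difference vanishes as $E\to-\infty$. At $E=0$ the right side is $\Lambda$.

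Let $J_j$ be a row of $J$ and put $K_j=K-J_j^\top J_j/N$. The preceding results apply to $K_j$, which is independent of $J_j$. So $q_j=J_jK_j^{-1}J_j^\top/N\to\gamma$ in probability. By Sherman–Morrison, $J_jK^{-1}J_j^\top/N=q_j/(1+q_j)$. These terms are identically distributed, and they are uniformly bounded with probability $1-o(1)$. Summing over $j$ and dividing by $N$ gives the limit $\kappa\gamma/(1+\gamma)$.

*Norm.* The conditioned $\mathcal B$ is obtained from an unconditioned copy by removing its projection onto an $(m+N)$-dimensional subspace and adding $(p_iyy^*)_i$. With probability $1-o(1)$, the three terms have norms at most $3\sqrt m$, $1.2\sqrt m$ and $0.7\sqrt m$. ∎

### B. Proof of Lemma 4

Let $x=(\rho y,0)$. Every $h$ with $\mathrm{Im}\,x^*h=0$ has the form $h=(sy+h',\zeta)$, with $s\in\mathbb R$, $h'\in T$ and $\zeta\in\mathbb C$. Put $a(u)=\sum_iu_ia_i$ and $b_\zeta=(\sqrt2\,\mathrm{Re}\,\bar\zeta a_i^*y)_i$. Then

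$$\tfrac m4\nabla^2f(x)[h,h]=R\,h^*A(u)h+\rho^2\|\sqrt2\,sp+\tilde Jh'+b_\zeta\|^2 .$$

Use $B(u)y=0$ and $u\cdot c=-R$, and drop the $u$-component of the last vector. This gives

$$\frac{m\,\nabla^2f(x)[h,h]}{4\rho^2N}\ge\mathcal Q(h',\zeta)+\frac1N\Big(\sqrt2\,s\|p\|+\frac{p\cdot(\tilde Jh'+b_\zeta)}{\|p\|}\Big)^2+2s\sqrt{\frac{\theta_p}N}\,\mathrm{Re}\big(\zeta y^*a(u)\big), \tag{5}$$

where

$$\mathcal Q=h'\cdot Kh'+2h'\cdot\xi_\zeta+\frac{\|\Pi_0b_\zeta\|^2}N-\rho^2\theta_p|\zeta|^2,\qquad\xi_\zeta=\frac{\sqrt{N\theta_p}\,\zeta\,\Pi a(u)+J^\top\Pi_0b_\zeta}N .$$

*Part 1.* Take $\zeta=0$. We have $K\succeq g_0I$, $\|\tilde J\|_{\rm op}=O(\sqrt N)$ and $\|p\|^2/N\to\theta$. So the right side of (5) is at least a constant times $s^2+\|h'\|^2$. Thus $f|_{z^\perp}$ is strongly convex on a slice of constant radius, as in (1), and that slice contains no other critical point. After aligning phases, a second good zero with overlap close to $1$ would give such a point, because $\rho'-\rho=o(1)$.

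*Part 2.* For $|\zeta|=1$, the vectors $b_\zeta\sim\mathcal N(0,I_m)$ and $\zeta\Pi a(u)\sim\mathcal N(0,I_N/2)$ are independent. The Schur complement of $K$ in $\mathcal Q$ is

$$\|\Pi_0b_\zeta\|^2/N-\rho^2\theta_p-\xi_\zeta\cdot K^{-1}\xi_\zeta .$$

Its variance is $O(1/N)$. By goodness and (2), its mean tends to

$$\kappa-\sqrt{\frac{\kappa\theta}2}-\frac{\theta\gamma}2-\frac{\kappa\gamma}{1+\gamma}=\frac1\gamma\Big(1-\sqrt{\frac{119}{120}}\Big)>0 .$$

A quadratic form on $\mathbb R^2$ is determined by its values in three directions, so the convergence in probability is uniform over $|\zeta|=1$.

With probability $1-o(1)$ we also have $\|b_\zeta\|=O(\sqrt N)$, $\|\xi_\zeta\|=O(1)$ and $|y^*a(u)|\le\log n$. Then $\mathcal Q$ is uniformly positive definite, the square in (5) controls $s$, and the last term of (5) is $o(\|h\|^2)$. Finally, $\|\nabla f(x)\|=4R\rho|y^*a(u)|/m\le n^{-1/4}$. ∎

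## Appendix C: Proof of Lemma 5

We use the Kac–Rice formula [20, Ch. 6]. Let $\sigma$ be a smooth Gaussian field with as many components as parameters and with nondegenerate one-point densities $\varphi_t$. The expected number of nondegenerate zeros $t$ at which an event $E_t$ holds is

$$\int\mathbb E\big[\,|\det D\sigma(t)|\,\mathbf 1_{E_t}\mid\sigma(t)=0\big]\,\varphi_t(0)\,dt .$$

Our fields are affine in the finite-dimensional Gaussian vector $\mathcal B$, so this is an instance of the coarea formula.

### A. First moment

We first compute $\det D\sigma$ at a zero. The first component of $\sigma$ has differential $\sqrt2\tilde Jh-dp$, so we eliminate $dp=\sqrt2\tilde Jh$. Since $u^\top\tilde J=0$, we have $p\cdot du=-u\cdot dp=0$, and also $u\cdot du=0$. Differentiating $Ru=\rho^2p-c$ therefore gives $du=\sqrt2(\rho^2/R)Jh$.

The second component then has differential $\sqrt2\,Wh+\tilde J^\top du=\sqrt{2N/\theta_p}\,Kh$. So at a good zero,

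$$|\det D\sigma|=e^{o(n)}\mathcal D,\qquad\mathcal D=(2N/\theta)^{N/2}e^{N\Lambda}. \tag{6}$$

The volume of $\mathbb{CP}^{n-2}$ is $\pi^{N/2}/(N/2)!$. For $G\sim\mathcal N(0,I_m)$, the chi-square density gives

$$\tfrac2N\log\mathbb P(G\in\Omega)\to\kappa\log\frac\theta{2\kappa}+\kappa-\theta .$$

By Lemma 3,

$$\mathbb EZ=e^{o(n)}\,\frac{\pi^{N/2}}{(N/2)!}\,(2\pi)^{-N/2}\,\mathbb P(G\in\Omega)\,\mathcal D. \tag{7}$$

Consequently $\frac1n\log\mathbb EZ$ tends to

$$\kappa\log\frac\theta{2\kappa}+\kappa-\theta+\log\frac2\theta+1+2\Lambda=\frac72\log\frac{510}{847}+\frac72-\theta+\log\frac{60}{17}-\frac{77}{60}=0.01164\ldots$$

### B. Second moment

Consider two points $(y,p)$ and $(y',p')$, with phases chosen so that $y^*y'=\sqrt Q\ge0$. By Lemma 4 we need only $Q\le Q_0$. Put $v=(1-w\cdot w')/2$ and $s=u\cdot u'$. Uniformly, up to errors $o(1)$,

$$s=1-v,\qquad\frac{p\cdot p'}{N\theta}=1-v,\qquad\frac{u\cdot p'}{\sqrt{N\theta}}=\frac{u'\cdot p}{\sqrt{N\theta}}=-v .$$

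From the definition of $u$, we also have $1-s^2\ge c_0v$.

Let $e$ be the unit vector in the real plane of $y,y'$ that is orthogonal to $y$ and has $e^*y'>0$. Define $e'$ symmetrically. The Gaussian vector $(\sigma,\sigma')$ splits into three independent blocks.

**(i) Directions complex-orthogonal to $y$ and $y'$.** Each of these $N-2$ real directions gives a pair of standard Gaussians with correlation $s\sqrt Q$. Different pairs are independent.

**(ii) The directions $\mathsf ie$ and $\mathsf ie'$.** These give one pair with correlation $\pm s$.

**(iii) The real symmetric $2\times2$ blocks of the $B_i$.** The vectors $\mathcal M_{\mathcal B}(y)$ and $\mathcal M_{\mathcal B}(y')$ have coordinatewise correlation $Q$. To treat the remaining two coordinates, write

$$\frac{ye^*+ey^*}{\sqrt2}=\chi_1(y'y'^*-Qyy^*)+\chi_2F,\qquad\chi_1=\frac{\sqrt{2Q(1-Q)}}{1-Q^2},\qquad\chi_2^2=\frac{1-Q}{1+Q}.$$

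Here $F$ is a unit matrix orthogonal to $yy^*$ and $y'y'^*$. The reflection exchanging $y$ and $y'$ fixes $F$, so the same identity holds with the two points exchanged. The vector $\ell=(\operatorname{tr}B_iF)_i$ is standard Gaussian and independent of the two measurement vectors. Given that these equal $p$ and $p'$, the last two equations are

$$\chi_2\,u\cdot\ell=-\chi_1\,u\cdot p',\qquad\chi_2\,u'\cdot\ell=-\chi_1\,u'\cdot p .$$

The corresponding density is at most

$$\frac1{2\pi\chi_2^2\sqrt{1-s^2}}\exp\Big(-\frac{\chi_1^2(u\cdot p'+u'\cdot p)^2}{4\chi_2^2(1+s)}\Big).$$

The law of $(\sigma,\sigma')$ is therefore degenerate only when $u=u'$. Such pairs form a set of dimension $2N+m+1$, on which the covariance has the larger rank $2(N+m)-2$. Almost surely none of them is a pair of zeros.

For the other pairs, the density of $(\sigma,\sigma')$ at zero, divided by the product of the marginal densities, is at most

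$$\frac{e^{o(n)}}{v}\,(1-(1-v)^2Q)^{-N/2}(1-Q^2)^{-m/2}\exp\Big(N\theta\Big[1-\frac{1-Q+Qv}{1-Q^2}-\frac{2Qv^2}{(1-Q)^2(1+Q)(2-v)}\Big]\Big).$$

We now apply Kac–Rice to $(\sigma,\sigma')$ and bound both Jacobians by (6). After division by the square of (7), it remains to average the last display over independent uniform $y,y',w,w'$. Up to polynomial factors, $Q$ and $v$ have densities $(1-Q)^{N/2-1}$ and $(4v(1-v))^{(m-4)/2}$. The latter absorbs the factor $1/v$. Hence

$$\mathbb E\,Z(Z-1)\le(\mathbb EZ)^2\exp\Big(\frac N2\sup_{0\le Q\le Q_0,\ 0<v<1}\Psi(Q,v)+o(n)\Big),$$

where

$$\Psi=\log\frac{1-Q}{1-(1-v)^2Q}+\kappa\log\frac{4v(1-v)}{1-Q^2}+\frac{2\theta Q}{1+Q}\Big[1-\frac v{1-Q}-\frac{2v^2}{(1-Q)^2(2-v)}\Big].$$

Lemma 6 below shows that $\Psi\le0$. Since $\mathbb EZ\ge1$, this proves Lemma 5. ∎

## Appendix D: The Overlap Inequality

**Lemma 6.** *$\Psi(Q,v)\le0$ for $0\le Q<1$ and $0<v<1$.*

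*Proof.* For $Q=0$ we have $\Psi=\kappa\log(4v(1-v))\le0$. For $Q>0$, put

$$t=\frac{1-Q}2,\qquad k=\frac vt,\qquad\omega=\frac Q{1-t},\qquad X=Qk\Big(1-\frac{tk}2\Big).$$

Then $0<t<\frac12$ and $0<tk<1$, and

$$\frac\Psi\omega=-\frac{\log(1+X)}\omega+\frac\kappa\omega\log\Big[k\Big(1-\frac{t(k-1)}{1-t}\Big)\Big]+\theta\Big(1-\frac k2-\frac{k^2/4}{1-tk/2}\Big).$$

For the first term, we claim that

$$\frac{\log(1+X)}\omega\ge Q\log(1+k)+t\Big(k-\frac{k^2}4\Big).$$

Both sides vanish at $k=0$. The $k$-derivative of their difference is

$$\frac{tkQ\,\big[(1-tk)-k(1-k)(1-tk/2)\big]}{2(1+X)(1+k)} .$$

The bracket is positive for $k\ge1$. For $k<1$ it is at least $\frac12-\frac14$. This proves the claim.

In the second term use $\log(1+x)\le x$, and in the third use $1/(1-x)\ge1+x+x^2$. We obtain $\Psi/\omega\le H(t,t/Q,t^2;k)$, where

$$\begin{aligned}H(t,Y,U;k)={}&\kappa\log k-\kappa Y(k-1-\log k)+\theta\Big(1-\frac k2-\frac{k^2}4-\frac{tk^3}8-\frac{Uk^4}{16}\Big)\\&-(1-2t)\log(1+k)-t\Big(k-\frac{k^2}4\Big).\end{aligned}$$

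The function $H$ is affine in $(t,Y,U)$ and nonincreasing in $Y$ and $U$. Moreover,

$$t/Q\ge\max\{t,\ 4t-\tfrac12\},\qquad t^2\ge\max\{0,\ \tfrac23t-\tfrac19\}.$$

Both lower bounds are linear on $[0,\frac16]$ and on $[\frac16,\frac12]$. It therefore suffices to show $\sup_{k>0}H<0$ at the three nodes in the table below.

At each node $H$ is concave in $k$, since

$$\partial_k^2H\le-\frac{\kappa}{k^2}+\frac1{(1+k)^2}-\frac\theta2+\frac t2<0 .$$

Direct evaluation, rounded to four decimals, gives:

| $(t,Y,U)$ | $k_0$ | $H(k_0)$ | $H'(k_0)$ | $H'(k_0+0.01)$ |
|---|---|---|---|---|
| $(0,0,0)$ | 1.42 | −0.0184 | 0.0059 | −0.0181 |
| $(1/6,\,1/6,\,0)$ | 1.32 | −0.0041 | 0.0208 | −0.0116 |
| $(1/2,\,3/2,\,2/9)$ | 1.12 | −0.0133 | 0.0208 | −0.0650 |

In each row the maximizer lies in $[k_0,k_0+0.01]$. By concavity, the maximum is at most $H(k_0)+0.01H'(k_0)<-0.003$. ∎
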